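# Computational Channel Universality in Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a weak rank-one signal is observed through a noisy entrywise channel, the mutual information depends on the channel only through its Fisher information. We ask whether the same holds, with the exact constant, for all polynomial-time algorithms. For factor models with $n$ samples in dimension $d$, we give polynomial-time reductions to and from the Gaussian spiked Wigner model that lose an arbitrarily small fraction of the signal-to-noise ratio. They require only $n/d\to\infty$ for bounded scores, and a polylogarithmic factor more for sub-Gaussian scores. All these models therefore have the same computational thresholds. The condition $n/d\to\infty$ is necessary for every finite-alphabet channel. For square symmetric matrices, lossless signal-preserving reductions exist if and only if the two normalized scores have the same law. This rules them out between the dense stochastic block model and the spiked Wigner model, even with unlimited computation.

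## 1 Introduction and Related Work

Sparse PCA, community detection and item response theory all involve a low-rank signal whose entries are seen through a noisy channel $p(y|w)$. The reference problem in this family is the spiked Wigner model

$$W_{jk}=\frac{\lambda}{\sqrt d}\,x_jx_k+G_{jk},\qquad 1\le k<j\le d, \tag{1.1}$$

with independent standard Gaussian noise and $\|x\|^2\approx d$. PCA succeeds when $\lambda>1$. For sufficiently sparse priors, recovery is statistically possible below this value [5], but it is conjectured to be computationally hard.

*Channel universality* was put forward in [1] and proved for the mutual information in [2, 3]. It states that a smooth channel can be replaced by Gaussian noise with the same Fisher information. The principle also holds for PCA on the matrix of scores [4] and for functions of low coordinate degree [6].

Extending it to *all* efficient algorithms calls for reductions. The known reductions between noise models [7, 8, 9] act entry by entry and generally lose logarithmic factors in the signal strength. For a fixed prior the conjectured hard phase spans only a constant factor, so such a loss erases it.

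No entrywise map can avoid a loss altogether. The score of its output is a conditional expectation of the score of its input, so preserving the Fisher information forces the two scores to have the same law. We determine when maps acting on the whole matrix can do better.

**Main Contributions —** We study the square model and the factor model

$$Y_{ij}\sim p(\cdot\,|\,t\,u_ix_j),\qquad i\le n,\ j\le d, \tag{1.2}$$

whose latent variables $u_i$ are independent standard Gaussians.

On the **algorithmic side**:

1. We reduce (1.2) to (1.1) and back in polynomial time, with arbitrarily small loss (Theorem 3.1). The reductions do not depend on the prior.
2. We deduce that the polynomial-time thresholds for strong detection and for estimation depend on the channel only through its Fisher information (Corollary 3.2). No hardness assumption is used.

On the **information-theoretic side**:

1. For square models, the law of the score is a complete invariant for lossless reductions (Theorem 3.4). This holds at every signal strength and for every non-degenerate bounded i.i.d. prior.
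2. For finite alphabets, the equivalence between (1.1) and (1.2) holds if and only if $n/d\to\infty$ (Theorems 3.1 and 3.5).

The impossibility results concern reductions that keep the signal $x$. They do not assert that two square models have different computational thresholds.

**Further Related Work —** For Gaussian noise, Bresler and Harbuzova [10] reduce sparse spiked covariance to sparse spiked Wigner by Gram–Schmidt orthogonalization. Simply forming the Gram matrix cannot give Theorem 3.1, since a Wishart matrix is close to a Wigner matrix only when $n\gg d^3$ [11].

Our main tool is the randomized two-point Skorokhod embedding (see [12]). Grama and Neumann [13] used Skorokhod embedding to prove Le Cam equivalence for autoregressions. The splitting step in App. C.3 is an adaptive form of Gaussian cloning [7], and a scalar version appears in [14]. Lemma A.1 is a variant of the classical predictable criteria for contiguity [15]. The use of local fields in App. D is related to the analysis of pseudo-likelihood in [16].

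## 2 Model and Assumptions

### 2.1 Notations

Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C$ do not depend on $n$ or $d$. We write $\|\cdot\|_r$ for $L^r$ norms, $\|\cdot\|$ for Euclidean and operator norms, and $x_{<j}=(x_1,\dots,x_{j-1})$.

A sequence of laws $P$ is *contiguous* to $Q$, written $P\triangleleft Q$, if $Q(E_d)\to0$ implies $P(E_d)\to0$. Contiguity is transitive. It survives applying a common Markov kernel, and changing either law by $o(1)$ in total variation.

### 2.2 Structure of the Model

Put $p_0=p(\cdot|0)$. The log-likelihood ratio, the *score* and the *Fisher information* are

$$g(y,w)=\log\frac{dp(\cdot|w)}{dp_0}(y),\qquad S(y)=\partial_wg(y,0),\qquad F=\mathbb E_{p_0}S^2 .$$

We consider three models, each with conditionally independent entries.

- $\mathsf{Fac}(p,\lambda)$ is the model (1.2) with $Ft^2\sqrt{nd}=\lambda$. The $u_i$ are not observed.
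- $\mathsf{Sq}(p,\lambda)$ is the symmetric array $Y_{jk}\sim p(\cdot\,|\,\lambda x_jx_k/\sqrt{Fd})$, $k<j$.
- $\mathsf{Wig}(\lambda)$ is the model (1.1), that is, $\mathsf{Sq}$ for the Gaussian channel $p(\cdot|w)=\mathsf N(w,1)$.

### 2.3 Definitions

**Definition 2.1 (Reduction).** Fix a prior on $x$. A Markov kernel $K$, which sees only the data, *reduces* a model with data $Y$ to a model with data $Y'$ if

$$\mathrm{Law}(x,K(Y))\ \triangleleft\ \mathrm{Law}(x,Y'),$$

both under the prior and when $x=0$.

Every signal-preserving reduction with vanishing total variation error satisfies this definition. Contiguity is enough to transfer any guarantee that holds w.h.p.

**Definition 2.2 (Computational threshold).** A *task* is either of the following:

- distinguish the prior from $x=0$ with vanishing error probability;
- output $\hat x$ such that, w.h.p., $(x,\hat x)$ lies in a prescribed set, for instance one that fixes a level of overlap or of squared error.

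The threshold $\lambda_{\rm comp}$ is the infimum of the $\lambda$ at which a polynomial-time algorithm solves the task.

Algorithms use real arithmetic and elementary functions. They can draw uniform and Gaussian variables, sample from $p_0$ and evaluate $S$.

### 2.4 Assumptions

**Hypothesis 2.1 (Smooth channel).** For some $w_0>0$, the function $g(y,\cdot)$ is $C^2$ on $[-w_0,w_0]$, with $|\partial_w^2g|\le C$ there. The score is sub-Gaussian under $p_0$, and $F>0$.

**Hypothesis 2.2 (Bounded signal).** We have $\max_j|x_j|\le L$ for a constant $L$, and $(\|x\|^2-d)/\sqrt n\to0$ in probability.

All channels below satisfy Hypothesis 2.1. By an *i.i.d. prior* we mean $\pi^{\otimes d}$, where $\pi$ is compactly supported, has second moment one and is not a point mass. Such a prior satisfies Hypothesis 2.2 when $n/d\to\infty$.

### 2.5 Examples

**Discrete observations —** A finite-alphabet channel with positive $C^2$ probabilities has a bounded score. Logistic and probit links give the usual binary factor models. With a Bernoulli channel and a two-point prior, $\mathsf{Sq}$ is a dense stochastic block model.

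**Additive noise —** Student, Cauchy and logistic noise have bounded scores. Finite Gaussian location mixtures have sub-Gaussian scores. For Gaussian noise, $\mathsf{Fac}$ is the spiked covariance model and $\lambda=1$ is its spectral threshold.

## 3 Main Results

### 3.1 Algorithmic Limit: Universality for All Efficient Algorithms

**Theorem 3.1 (Lossless Gaussian equivalence).** Let $n/d\to\infty$, $n\le d^{O(1)}$ and $0<\lambda'<\lambda$.

(a) A polynomial-time kernel reduces $\mathsf{Fac}(p,\lambda)$ to $\mathsf{Wig}(\lambda')$.

(b) Suppose that $S$ is bounded, or that $p$ is the Gaussian channel, or that $n\ge d\log^7n$. Then a polynomial-time kernel reduces $\mathsf{Wig}(\lambda)$ to $\mathsf{Fac}(p,\lambda')$.

The same kernels work for every prior satisfying Hypothesis 2.2.

*Proof.* We represent each score as a stopped Brownian motion, on which the signal acts as a drift. The stopping times are random, but they average out over a column because $n\gg d$. The full proof is in App. C, and relies on App. A and B. ∎

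**Corollary 3.2 (Universality of the computational threshold).** Under the conditions of Theorem 3.1(b), for every prior satisfying Hypothesis 2.2 and every task,

$$\lambda_{\rm comp}(\mathsf{Fac}(p,\cdot))=\lambda_{\rm comp}(\mathsf{Wig}).$$

*Proof.* An algorithm that solves the task in one model at $\lambda'$, composed with the reduction, solves it in the other model at any $\lambda>\lambda'$. ∎

In particular, an efficient algorithm that beats the spectral threshold for one of these channels yields such an algorithm for all of them.

### 3.2 Information-Theoretic Limit: Rigidity of Square Models

A nearly lossless reduction between square models must almost copy the scores, entry by entry. For data $Y$ from $\mathsf{Sq}(p,\lambda)$, let $A$ be the symmetric matrix with zero diagonal and entries $A_{jk}=\lambda S(Y_{jk})/\sqrt{Fd}$. Define $A'$ in the same way from the output of the reduction, using $p'$ and $\lambda'$.

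**Proposition 3.3 (Rigidity).** Fix an i.i.d. prior, channels $p,p'$, and $\lambda,\delta>0$. There is $\varepsilon>0$ such that, for $\lambda'\in(\lambda-\varepsilon,\lambda]$, every reduction from $\mathsf{Sq}(p,\lambda)$ to $\mathsf{Sq}(p',\lambda')$ satisfies

$$\limsup_{d\to\infty}\ \mathbb P\big(\|A-A'\|_F^2>\delta d\big)\le\delta .$$

*Proof.* We compare how well the input and the output predict one coordinate of $x$ from the other coordinates. See App. D.1. ∎

**Theorem 3.4 (Classification of square models).** Fix an i.i.d. prior and $\lambda>0$. The following are equivalent.

(i) For every $\lambda'<\lambda$, some kernel, efficient or not, reduces $\mathsf{Sq}(p,\lambda)$ to $\mathsf{Sq}(p',\lambda')$.

(ii) The law of $S/\sqrt F$ under $p_0$ equals the law of $S'/\sqrt{F'}$ under $p'_0$.

*Proof.* The distance in Proposition 3.3 dominates a Wasserstein distance between the score laws. See App. D.2. ∎

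Reductions between a dense block model and the spiked Wigner model therefore lose a constant factor in both directions. The same is true between block models with different edge densities.

**Theorem 3.5 (The condition $n/d\to\infty$ is necessary).** Let $p$ have a finite alphabet, let the prior be i.i.d., and suppose $\liminf n/d<\infty$. For every $\lambda>0$ there is $\varepsilon>0$ with the following property. If $\lambda-\varepsilon<\lambda''<\lambda'<\lambda$, then reductions $\mathsf{Wig}(\lambda)\to\mathsf{Fac}(p,\lambda')$ and $\mathsf{Fac}(p,\lambda')\to\mathsf{Wig}(\lambda'')$ cannot both exist.

*Proof.* By rigidity, the round trip would store a Gaussian matrix accurately in too few bits. See App. D.3. ∎

## A Fisher Expansions and Linearization of the Factor Model

In all appendices we rescale $w$ so that $F=1$. In the factor model we then have

$$nd\,t^4=O(1),\qquad t=O(n^{-1/4}),\qquad \theta:=dt^2=O(\sqrt{d/n})\to0 .$$

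### A.1 Expansion of the Channel

Since $\max_{ij}|tu_ix_j|\to0$ in probability, we may redefine $p(\cdot|w)=p(\cdot|\pm w_0)$ for $\pm w>w_0$. This costs $o(1)$ in total variation. Write $g'=\partial_wg$, which now vanishes for $|w|>w_0$.

For $|w|\le w_0$ we have $|g-wS|\le Cw^2$, and $S$ is sub-Gaussian. Hence, for every $r<\infty$, in $L^r(p_0)$,

$$\|e^{g}-1\|_r\le C_r|w|,\qquad\|e^{g}-1-wS\|_r\le C_rw^2. \tag{A.1}$$

After enlarging the constants, these bounds hold for all real $w$. They imply that $\mathbb E_{p_0}S=0$ and that $S$ is sub-Gaussian under $p(\cdot|w)$, uniformly in $w$. Writing $\mathbb E_w$ for expectation under $p(\cdot|w)$, we also have

$$\mathbb E_wS=w+O(w^2),\qquad \mathbb E_wg'=0,\qquad |g'-S|\le C|w|(1+|S|). \tag{A.2}$$

Differentiating $\int e^g\,dp_0=1$ twice gives $\mathbb E_{p_0}\partial_w^2g(\cdot,0)=-1$.

### A.2 A Criterion for Contiguity

**Lemma A.1.** Let $P,Q$ be laws of $(\xi_0,\dots,\xi_N)$ under which $\xi_0$ has the same law. Let $f_k,\tilde f_k$ be the conditional densities of $\xi_k$ given the past, with respect to a probability measure $\nu$. Suppose that $N\delta^{24}\to0$ and that, w.h.p. under $P$,

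$$\sum_k\|f_k-\tilde f_k\|_2^2\le C,\qquad \max_k\big(\|f_k-1\|_{24}+\|\tilde f_k-1\|_{24}\big)\le\delta, \tag{A.3}$$

with norms taken under $\nu$. Then $P$ and $Q$ are mutually contiguous.

*Proof.* First suppose that (A.3) always holds. Let $E_k$ be the set where both densities lie in $[1/2,3/2]$. By the Markov and Hölder inequalities, both densities give its complement mass $O(\delta^{24})$. Put $\ell_k=\mathbf 1_{E_k}\log(\tilde f_k/f_k)$. Expanding the logarithm gives

$$\Big|\int f_k\ell_k\,d\nu\Big|\le C\delta^{24}+C\|f_k-\tilde f_k\|_2^2,\qquad \int f_k\ell_k^2\,d\nu\le C\|f_k-\tilde f_k\|_2^2 .$$

So $\sum_k\ell_k(\xi_k)$ is bounded in $L^2(P)$. W.h.p. under $P$ it equals the log-likelihood ratio $\Lambda$ of $Q$ to $P$. The inequality $P(E)\le P(\Lambda<-M)+e^MQ(E)$ gives $P\triangleleft Q$, and symmetry gives $Q\triangleleft P$.

In general, replace both densities by $1$ from the first index at which the partial sum or the maximum violates (A.3). This index is predictable. The modified laws $\bar P,\bar Q$ are mutually contiguous by the first part. A violation has the same probability under $P$ and $\bar P$, namely $o(1)$. It therefore has probability $o(1)$ under $\bar Q$, and so under $Q$. Both modifications thus cost $o(1)$ in total variation. ∎

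### A.3 Removing the Latent Variables

Both reductions begin by permuting the $d$ coordinates uniformly at random, and end by undoing the permutation. From now on $x$ denotes the permuted signal, and joint laws include the permutation.

Let $\Gamma_j=\sum_{k<j}(x_k^2-1)$. Averaging over the permutation gives $\mathbb E\,\Gamma_j^2\le(\|x\|^2-d)^2+Cd$. Hence, by Hypothesis 2.2,

$$\frac1{nd}\sum_j\Gamma_j^2\to0\quad\text{in probability.} \tag{A.4}$$

Let $(\Omega,\nu)$ be a probability space carrying a variable $Y(\omega)$ of law $p_0$. We call a family of probability densities $(q_\mu)_{\mu\in\mathbb R}$ on $\Omega$ *admissible* if

$$\|q_\mu-1-\mu S(Y)\|_{24}\le C(\mu^2+t|\mu|)\qquad\text{for }|\mu|\le1 .$$

We compare two laws on arrays $(\omega_{ij})$, where $Y_{ij}=Y(\omega_{ij})$.

- Under $P$, the array $(Y_{ij})$ follows the factor model, and each $\omega_{ij}$ is drawn independently from $\nu(\cdot\,|\,Y=Y_{ij})$.
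- Under $Q$, the columns are generated in order. Given $x$ and the earlier columns, the $\omega_{ij}$, $i\le n$, are independent with densities $q_{\mu_{ij}}$, where

$$\mu_{ij}=\frac{t^2\,x_j\,\langle s_{ij},x_{<j}\rangle}{1+t^2(j-1)},\qquad s_{ij}=\big(S(Y_{ik})\big)_{k<j}. \tag{A.5}$$

The point of (A.5) is that $\mu_{ij}$ is a *known* linear function of $x_jx_{<j}$.

**Proposition A.2 (Linearization).** For an admissible family, $P$ and $Q$ are mutually contiguous jointly with $x$, and $\max|\mu_{ij}|\le1$ w.h.p. under both. When $x=0$, the two laws are equal.

*Proof.* The last claim holds because $q_0=1$. For the others, work under $P$, conditionally on $x$. Fix $(i,j)$ and drop the row index. Define

$$m=\mathbb E[u|Y_{<j}],\qquad v=\mathbb E[u^2|Y_{<j}],\qquad h=t\sum_{k<j}x_kS(Y_k),\qquad \hat m=\frac h{1+t^2(j-1)},$$

so that $\mu=tx_j\hat m$. Given $u$, the summands of $h$ are independent, and $|\mathbb E[h|u]|\le C\theta|u|$. The Marcinkiewicz–Zygmund inequality gives $\|h\|_r\le C_r\sqrt\theta$.

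*The posterior mean is nearly linear.* Put $w_k=tux_k$ and $\theta_j=t^2\|x_{<j}\|^2$. Gaussian integration by parts in $u$ gives $m=\mathbb E[\sum_{k<j}tx_kg'(Y_k,w_k)\,|\,Y_{<j}]$. Therefore

$$(1+\theta_j)m-h=\mathbb E\Big[\sum_{k<j}tx_k\big(g'(Y_k,w_k)-S(Y_k)+w_k\big)\,\Big|\,Y_{<j}\Big].$$

Given $u$, the summands are independent. By (A.2), their means are $O(t^3u^2)$ and their variances are $O(t^4u^2)$. The right side thus has $L^2$ norm at most $C(dt^3+\sqrt d\,t^2)\le Ct\sqrt\theta$. Since $\theta_j-t^2(j-1)=t^2\Gamma_j$, we get

$$\|m-\hat m\|_2\le C\sqrt\theta\,\big(t+t^2|\Gamma_j|\big). \tag{A.6}$$

*Comparison of the densities.* Order the entries column by column. The conditional density of $\omega_{ij}$ under $P$ is the average of $e^{g(Y(\cdot),\,tux_j)}$ over the posterior of $u$ given $Y_{<j}$. Call it $f$. By (A.1) and admissibility, when $|\mu|\le1$,

$$\|f-q_\mu\|_2\le C\big(t|m-\hat m|+t^2v+t^2\hat m^2+t^2|\hat m|\big).$$

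We square each term and sum over the $nd$ entries.

- By (A.6), the first term contributes at most $C\theta+C(nd)^{-1}\sum_j\Gamma_j^2$ in expectation. This tends to zero by (A.4).
- The second contributes $O(1)$ times the average of the $v_{ij}^2$. That average has mean at most $3$ and variance $O(1/n)$, because rows are independent. It is at most $4$ w.h.p.
- The last two contribute $O(\theta)$ in expectation.

Finally, $v$ and $\hat m$ have bounded moments of all orders. So w.h.p. all the $v_{ij}$ and $|\hat m_{ij}|$ are at most $n^{1/8}$. Then $|\mu|$, $\|f-1\|_{24}$ and $\|q_\mu-1\|_{24}$ are $O(n^{-1/8})$ for every entry. Lemma A.1 applies, with $\xi_0$ the signal and the permutation, and $N\delta^{24}=O(1/n)$. ∎

## B Brownian Representations of the Score

Set $\Delta=n^{-24}$. Draw a pair $(y_-,y_+)$ from the measure

$$\frac{S(y_+)-S(y_-)}{\mathbb E_{p_0}\max(S,0)}\ \mathbf 1\{S(y_-)<0<S(y_+)\}\ p_0(dy_-)\,p_0(dy_+).$$

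Its total mass is $p_0(S\ne0)$. With the remaining probability, draw $y_-=y_+$ from $p_0(\cdot\,|\,S=0)$. In that case the constructions below stop at time zero and output this point.

Write $a=-S(y_-)$, $b=S(y_+)$ and $R=a+b$. The width $R$ is sub-Gaussian. Choosing $y_+$ with probability $a/R$, and $y_-$ otherwise, produces the law $p_0$. We call this choice the *two-point law* of the pair.

**Lemma B.1 (Exact embedding).** Run a standard Brownian motion $B$ until its exit time $\sigma$ from $(-a,b)$. Let $Y=y_\pm$ according to the exit side, and let $\tau=\Delta\lceil\sigma/\Delta\rceil$. Let $\omega$ record the pair and the path up to time $\tau$. Then:

1. $Y\sim p_0$, $B_\sigma=S(Y)$ and $\mathbb E\sigma=1$;
2. $\mathbb P(\sigma>\log^3n)\le Ce^{-c\log^{3/2}n}$;
3. adding a drift $\mu$ to $B$ gives an admissible family of densities for $\omega$.

*Proof.* The path exits at $b$ with probability $a/R$, and $\mathbb E\sigma=\mathbb EB_\sigma^2$. This proves the first claim.

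Brownian scaling gives $\mathbb P(\sigma>s\,|\,R)\le Ce^{-cs/R^2}$. Splitting at $R=\log^{3/4}n$ proves the second claim. The same bound shows that $\tau$ has bounded moments.

By Girsanov's theorem, $q_\mu=e^z$ with $z=\mu B_\tau-\mu^2\tau/2$. For $|\mu|\le1$ we have $|e^z-1-z|\le z^2e^{|B_\tau|}$. Given the path up to $\sigma$, the difference $B_\tau-S(Y)$ is centered Gaussian with variance at most $\Delta$. Hence $\|q_\mu-1-\mu S\|_{24}\le C(\mu^2+|\mu|\sqrt\Delta)$, and $\sqrt\Delta\le t$ for large $d$. ∎

By Jensen's inequality, the densities of $Y$ alone are also admissible.

**Lemma B.2 (Embedding in bounded time).** Suppose that $S$ is bounded, and let $\varepsilon>0$. There are a constant integer $T$, a stopping time $\sigma'\le T$ and a randomized function $Y$ of the pair and the stopped path such that

$$Y\sim p_0,\qquad \mathbb E[B_{\sigma'}|Y]=S(Y),\qquad \mathbb E\sigma'\le(1+\varepsilon)^2 .$$

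Adding a drift to $B$ gives an admissible family of densities for $Y$.

*Proof.* Condition on the pair. Let $\sigma$ be the exit time from $(-(1+\varepsilon)a,(1+\varepsilon)b)$, so that $\mathbb E\sigma=(1+\varepsilon)^2ab$. Put $\sigma'=\sigma\wedge T$. Choose $Y^\circ\in\{y_-,y_+\}$ at random so that $\mathbb E[S(Y^\circ)|B]=B_{\sigma'}/(1+\varepsilon)$. Then $Y^\circ$ has the two-point law.

Centered functions of a two-valued variable are proportional to each other. Hence $\mathbb E[B_{\sigma'}|Y^\circ]=\rho S(Y^\circ)$, where

$$\rho=\frac{\mathbb EB_{\sigma'}^2}{(1+\varepsilon)ab}=(1+\varepsilon)\frac{\mathbb E(\sigma\wedge T)}{\mathbb E\sigma}.$$

The Markov property and Markov's inequality give

$$\mathbb E(\sigma-T)_+\le(1+\varepsilon)^2\|S\|_\infty^2\,\mathbb P(\sigma>T)\le(1+\varepsilon)^2\|S\|_\infty^2\,\frac{\mathbb E\sigma}T .$$

So $\rho\ge1$ for all pairs once $T$ is large. Output $Y=Y^\circ$ with probability $1/\rho$, and an independent draw from the two-point law otherwise. Averaging over the pair, and using $\mathbb E[ab]=1$, gives the three stated properties.

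Under drift $\mu$ with $|\mu|\le1$, the density of $Y$ is $\mathbb E[e^{\mu B_{\sigma'}-\mu^2\sigma'/2}|Y]=1+\mu S(Y)+O(\mu^2)$. ∎

## C Proof of the Gaussian Equivalence (Th. 3.1)

### C.1 Outline of the Proof

By Proposition A.2, it suffices to pass between $Q$ and the Wigner model with total variation error $o(1)$. We exchange column $j$ of the factor model for the vector $(W_{jk})_{k<j}$.

Let $\lambda_W$ and $\lambda_F$ be the strengths of the Wigner and factor models. That vector has law $\mathsf N(\beta,I)$ with $\beta=\lambda_Wx_jx_{<j}/\sqrt d$. Formula (A.5) becomes

$$\mu_{ij}=\langle b_i,\beta\rangle,\qquad b_i=\gamma_js_{ij},\qquad \sqrt n\,\gamma_j=\frac{\lambda_F}{\lambda_W\,(1+t^2(j-1))}. \tag{C.1}$$

The vectors $b_i$ can be computed from the earlier columns, and $t^2(j-1)\le\theta\to0$.

We use one standard estimate. Let $(\alpha_i,s_i)$ be i.i.d., with $\alpha_i\in[0,T]$ independent of $s_i$ and $T\ge1$. Suppose that $s_i$ has at most $d$ coordinates, which are independent copies of $S$ under $p_0$. Bernstein's inequality on a $1/4$-net [17] gives, for $\varepsilon\le1$,

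$$\mathbb P\Big(\Big\|\frac1n\sum_i\alpha_is_is_i^\top-(\mathbb E\alpha_1)I\Big\|>\varepsilon\Big)\le2\cdot9^d\,e^{-c\varepsilon^2n/T^2}. \tag{C.2}$$

### C.2 From the Factor Model to the Wigner Model

Here $\lambda_F=\lambda$ and $\lambda_W=\lambda'$. We use Lemma B.1. Choose $\varepsilon>0$ with $(\lambda/\lambda')^2(1-2\varepsilon)>1$, and then an integer $T$ with $\mathbb E(\sigma\wedge T)\ge1-\varepsilon$.

**The kernel —** Attach to each entry a pair and a path, drawn from $\nu(\cdot\,|\,Y=Y_{ij})$. The resulting array has law $P$.

For each column $j\ge2$, read its $n$ paths simultaneously. At step $l=0,\dots,T/\Delta-1$, set

$$I_l=\{i:\tau_i>l\Delta\},\qquad H_l=\sum_{i\in I_l}b_ib_i^\top,\qquad \kappa_l=\min\Big\{\lambda_{\min}(H_l),\ \frac1\Delta-\sum_{l'<l}\kappa_{l'}\Big\}.$$

If $\kappa_l=0$, put $\xi_l=0$. Otherwise put

$$\xi_l=\kappa_lH_l^{-1}\sum_{i\in I_l}b_i\big(B^i_{(l+1)\Delta}-B^i_{l\Delta}\big)+\zeta_l,\qquad \zeta_l\sim\mathsf N\big(0,\ \Delta(\kappa_lI-\kappa_l^2H_l^{-1})\big),$$

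where $\zeta_l$ is fresh noise. Its covariance is positive semidefinite because $\kappa_l\le\lambda_{\min}(H_l)$. Output $(W_{jk})_{k<j}=\sum_l\xi_l$.

Call the column *deficient* if $\Delta\sum_l\kappa_l<1$.

**The output under $Q$ —** Given $x$ and everything before step $l$, the increments indexed by $I_l$ are independent with laws $\mathsf N(\Delta\langle b_i,\beta\rangle,\Delta)$. Hence $\xi_l$ has conditional law $\mathsf N(\Delta\kappa_l\beta,\Delta\kappa_lI)$.

For the analysis only, append one more term of this form so that $\Delta\sum_l\kappa_l=1$. This term is zero unless the column is deficient. For every fixed vector $z$, the partial products of

$$\exp\Big(\mathrm i\langle z,\xi_l-\Delta\kappa_l\beta\rangle+\tfrac12\Delta\kappa_l\|z\|^2\Big)$$

form a bounded martingale of mean one. The completed sum is therefore exactly $\mathsf N(\beta,I)$, conditionally on $x$ and on everything preceding column $j$. So the completed outputs have law $\mathsf{Wig}(\lambda')$.

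**No column is deficient —** When $x=0$, the time $\tau_{ij}$ is independent of $s_{ij}$. Apply (C.2) with weights $\mathbf 1\{\tau_{ij}>l\Delta\}$, and take a union bound over the polynomially many pairs $(j,l)$. Since $n/d\to\infty$, with probability at least $1-e^{-cn}$ we have

$$\lambda_{\min}(H_l)\ge n\gamma_j^2\big(\mathbb P(\tau>l\Delta)-\varepsilon/T\big)\qquad\text{for all }j,l.$$

On this event $\Delta\sum_l\lambda_{\min}(H_l)\ge n\gamma_j^2(1-2\varepsilon)>1$ for large $d$, so no column is deficient.

Now condition on $x$ and $u$, with $\|u\|^2\le2n$, which holds w.h.p. By (A.1), the likelihood ratio to the null has second moment at most $\exp(Ct^2\|u\|^2\|x\|^2)=e^{o(n)}$. By Cauchy–Schwarz, no column is deficient w.h.p. under $P$. The same holds under $Q$, because $Q\triangleleft P$.

The kernel therefore maps $Q$ to within $o(1)$ of $\mathsf{Wig}(\lambda')$, jointly with $x$. Since $P\triangleleft Q$, part (a) follows.

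### C.3 From the Wigner Model to the Factor Model

**Lemma C.1 (Adaptive splitting).** From one sample of $\mathsf N(\beta,I)$, with $\beta$ unknown, one can answer adaptive queries $b$, as long as the sum of the matrices $bb^\top$ stays $\prec I$. Given the past, the answer to $b$ has law $\mathsf N(\langle b,\beta\rangle,1)$.

*Proof.* Maintain a matrix $V\succ0$ and a vector $Z$ whose law given the past answers is $\mathsf N(V\beta,V)$. Start with $V=I$. On query $b$, return

$$\zeta=b^\top V^{-1}Z+\sqrt{1-b^\top V^{-1}b}\;G,$$

where $G$ is a fresh standard Gaussian. Then $\zeta\sim\mathsf N(\langle b,\beta\rangle,1)$ and $\mathrm{Cov}(Z,\zeta)=b$. So $Z-b\zeta$ is independent of $\zeta$ and has law $\mathsf N(V'\beta,V')$, where $V'=V-bb^\top$. Continue with this vector and $V'$. ∎

Now $\lambda_W=\lambda$ and $\lambda_F=\lambda'$. Choose $\varepsilon\in(0,1)$ with $(\lambda'/\lambda)^2((1+\varepsilon)^2+2\varepsilon)<1$. Select a representation and a horizon $T$ as follows.

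- For a bounded score, use Lemma B.2.
- For the Gaussian channel, use $Y=B_1$ and $T=1$.
- Otherwise, use Lemma B.1 with $T=\lceil\log^3n\rceil$.

Let $\tau$ be the stopping time rounded up to a multiple of $\Delta$. In all three cases the densities of $Y$ are admissible, $\mathbb E\tau\le(1+\varepsilon)^2+\Delta$ without drift, and $n/(dT^2)\to\infty$.

**The kernel —** Generate the columns in order. The first column has no drift and is drawn directly. For column $j\ge2$, apply Lemma C.1 to $(W_{jk})_{k<j}$.

To generate entry $i$, repeatedly query $\sqrt\Delta\,b_i$ and multiply the answers by $\sqrt\Delta$. This gives the increments of a Brownian motion with drift $\mu_{ij}$. Join them by Brownian bridges, whose law does not depend on the drift. Stop at $\tau$ and output $Y_{ij}$.

Abort if a path runs beyond time $T$, or if a query would exceed the budget of Lemma C.1.

**Analysis —** Until it aborts, the kernel can be coupled with an ideal run that has no limit on time or budget. The output of the ideal run has law $Q$, with $\omega=Y$.

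A time abort can occur only in the third case. When $|\mu_{ij}|\le1$, Lemma B.1 and Cauchy–Schwarz bound its conditional probability by $Ce^{-c\log^{3/2}n}$ per entry. By Proposition A.2, its total probability is $o(1)$.

A budget abort implies that $\sum_i(\tau_{ij}\wedge T)\,b_ib_i^\top\not\prec I$ for some $j$ in the ideal run. When $x=0$, (C.1) and (C.2) bound this probability by $2d\,9^de^{-cn/T^2}$. For any bounded $x$, the Wigner likelihood ratio to the null has second moment

$$\exp\Big(\frac{\lambda^2}d\sum_{k<j}x_j^2x_k^2\Big)\le e^{Cd}.$$

By Cauchy–Schwarz, a budget abort has probability $o(1)$ under the prior as well.

The output is thus within $o(1)$ of $Q$. Since $Q\triangleleft P$, part (b) follows.

### C.4 Running Time

Each kernel processes $O(ndT/\Delta)$ increments, using standard linear algebra at each step. It remains to implement the following operations with total error $o(1)$.

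*Pairs.* Sample them by rejection from $p_0\otimes p_0$, accepting pairs of the correct signs with probability $\min(R/n,1)$. Given $Y$, its partner has density proportional to $|S|$ on the opposite side and is sampled likewise. The truncation error is exponentially small.

*Bridges.* A bridge from $z$ to $z'$ over time $\Delta$ reaches the upper level $b$ with probability $\exp(-2(b-z)_+(b-z')_+/\Delta)$, and similarly for the lower level. These formulas determine the exit unless both levels are reached within one step. If $R\ge n^{-6}$ and $|\mu|\le1$, that has exponentially small probability. The event $0<R<n^{-6}$ has probability $O(n^{-6})$ under the law of the pair. By (A.1) and Cauchy–Schwarz, it has probability $O(n^{-3})$ per entry under $P$.

*Conditioned paths.* In App. C.2, simulate a driftless path up to time $\tau\wedge T$. If it has not exited, draw its exit side with the usual linear probability. Repeat until the side agrees with $Y_{ij}$. The acceptance probability is below $n^{-6}$ with probability at most $n^{-6}$ under $\nu$, hence $O(n^{-3})$ under $P$. So $n^7$ trials per entry suffice w.h.p.

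*The factor $\rho$.* The sine series for the exit time from an interval computes it to exponential accuracy.

There are $o(n^2)$ entries, so these errors sum to $o(1)$. This completes the proof of Theorem 3.1. ∎

## D Proofs for Square Models (Prop. 3.3, Th. 3.4 and Th. 3.5)

### D.1 Proof of Rigidity

For $z\sim\pi$ and an independent standard Gaussian $G$, define

$$\eta_\lambda(h)=\frac{\mathbb E\,z\,e^{hz-\lambda^2z^2/2}}{\mathbb E\,e^{hz-\lambda^2z^2/2}},\qquad \mathrm{mmse}(\lambda)=\mathbb E\big(z-\eta_\lambda(\lambda^2z+\lambda G)\big)^2 .$$

The function $\eta$ is bounded and jointly continuous, so $\mathrm{mmse}$ is continuous. The derivative $\partial_h\eta_\lambda$ is the variance of a tilt of $\pi$. It is therefore at least some $c_M>0$ on $[-M,M]$.

Put $h=Ax$ and $h'=A'x$. Constants below are uniform in $\lambda'\le\lambda$.

**Step 1: typical behavior.** Given $x$, the entries of $\sqrt d\,A$ are independent up to symmetry and uniformly sub-Gaussian, with means $O(d^{-1/2})$. Hence $\|A\|\le C$ w.h.p. [17].

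By (A.2) and the central limit theorem, $(x_j,h_j)$ converges in law, with all moments, to $(z,\lambda^2z+\lambda G)$. Given $x$, two fields $h_j,h_k$ share only one entry, and deleting it changes them by $O(d^{-1/2})$ in every $L^r$. Chebyshev's inequality then gives

$$\frac1d\sum_jh_j^4\le C\ \text{ w.h.p.},\qquad \frac1d\sum_j\big(x_j-\eta_\lambda(h_j)\big)^2\to\mathrm{mmse}(\lambda)\ \text{ in probability}.$$

The same statements hold in the target model. By contiguity, they hold for $A'$ and $h'$ computed from the output $Y'$ of the reduction. Let $\mathcal G$ be the event that both operator norm bounds and both fourth moment bounds hold.

**Step 2: the law of one coordinate.** The reduction sees only $Y$. So, given $(Y,Y',x_{-j})$, the law of $x_j$ is proportional to

$$\pi(dz)\,\exp\sum_{k\ne j}g\big(Y_{jk},\lambda zx_k/\sqrt d\big).$$

We expand the exponent to second order. The linear term is $zh_j$. The quadratic term tends to $-\lambda^2z^2/2$, by the law of large numbers and $\mathbb E_{p_0}\partial_w^2g(\cdot,0)=-1$. Uniformly in $z$, the remainder is at most

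$$\frac Cd\sum_{k\ne j}\ \sup_{|w|\le C/\sqrt d}\big|\partial_w^2g(Y_{jk},w)-\partial_w^2g(Y_{jk},0)\big| .$$

Its expectation tends to zero by dominated convergence, since the law of $Y_{jk}$ tends to $p_0$ in total variation.

The conditional mean $\bar x_j$ and variance $v_j$ of $x_j$ are bounded. They therefore satisfy

$$\bar x_j=\eta_\lambda(h_j)+o(1),\qquad v_j=\partial_h\eta_\lambda(h_j)+o(1)\qquad\text{in }L^2, \tag{D.1}$$

uniformly in $j$.

**Step 3: the fields are close.** The diagonal of $A'$ is zero, so $h'_j$ is a function of $(Y',x_{-j})$. By orthogonality,

$$\mathbb E\big(x_j-\eta_{\lambda'}(h_j')\big)^2=\mathbb E(x_j-\bar x_j)^2+\mathbb E\big(\bar x_j-\eta_{\lambda'}(h'_j)\big)^2 .$$

Averaging over $j$, and using Step 1, (D.1) and bounded convergence, gives

$$\frac1d\sum_j\mathbb E\big(\eta_\lambda(h_j)-\eta_{\lambda'}(h_j')\big)^2\to\mathrm{mmse}(\lambda')-\mathrm{mmse}(\lambda).$$

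On $\mathcal G$, the coordinates with $\max(|h_j|,|h'_j|)>M$ contribute at most $Cd/M^2$ to $\|h-h'\|^2$. On the other coordinates we use $\partial_h\eta_\lambda\ge c_M$. This yields

$$\limsup_d\frac{\mathbb E\,\mathbf 1_{\mathcal G}\|h-h'\|^2}d\le\frac C{M^2}+\frac2{c_M^2}\Big(\mathrm{mmse}(\lambda')-\mathrm{mmse}(\lambda)+\sup_{[-M,M]}|\eta_\lambda-\eta_{\lambda'}|^2\Big).$$

Let $e(\lambda')$ be the infimum of the right side over $M$. It does not depend on the kernel, and $e(\lambda')\to0$ as $\lambda'\to\lambda$.

**Step 4: the matrices are close.** Let $D=A-A'$ if both operator norm bounds hold, and $D=0$ otherwise. This matrix is a function of $(Y,Y')$.

The residual $\psi_j=x_j-\bar x_j$ is orthogonal to every function of $(Y,Y',x_{-j})$. Only diagonal terms therefore survive in $\mathbb E\,\psi^\top D^2x$, and

$$\sum_j\mathbb E\big[(D^2)_{jj}\,v_j\big]=\mathbb E\,\psi^\top D^2x\le C\sqrt d\ \mathbb E\|Dx\|\le Cd\big(\sqrt{e(\lambda')}+o(1)\big).$$

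The last inequality uses $Dx=h-h'$ on $\mathcal G$, and $\|Dx\|\le C\sqrt d$ everywhere.

We also have $0\le(D^2)_{jj}\le C$ and $\mathbb P(|h_j|>M)\le C/M^4$. With (D.1), this gives

$$\limsup_d\frac{\mathbb E\|D\|_F^2}d\le\frac{C\sqrt{e(\lambda')}}{c_M}+\frac C{M^4}.$$

Choose $M$ large, and then $\lambda'$ close to $\lambda$, so that the right side is at most $\delta^2$. Since $D=A-A'$ w.h.p., Markov's inequality proves Proposition 3.3. ∎

### D.2 Proof of the Classification

*(i) implies (ii).* The empirical law of the $S(Y_{jk})$ converges in probability to the law of $S$, in the Wasserstein distance $\mathcal W_2$. By contiguity, the same holds for the output scores and $S'$. Pairing entries with equal indices couples the two empirical laws. Hence

$$d^{-1/2}\|A-A'\|_F\ \ge\ \lambda\,\mathcal W_2(S,S')-(\lambda-\lambda')-o_{\mathbb P}(1).$$

If $\mathcal W_2(S,S')>0$, this contradicts Proposition 3.3 for small $\delta$ and all $\lambda'$ close enough to $\lambda$.

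*(ii) implies (i).* Treat the entries independently. With probability $\lambda'/\lambda$, draw $Y'$ from $p_0'(\cdot\,|\,S'=S(Y))$. Otherwise draw it from $p'_0$.

By (A.1) and Jensen's inequality, the output density and the target density both equal $1+\lambda'x_jx_kS'/\sqrt d+O(1/d)$ in $L^{24}(p_0')$. Lemma A.1 applies with $N\le d^2$ and $\delta=O(d^{-1/2})$. ∎

### D.3 Proof of Necessity

Pass to a subsequence with $n\le Cd$, and suppose that both reductions exist. Their composition $W\to Y\to W''$ reduces $\mathsf{Wig}(\lambda)$ to $\mathsf{Wig}(\lambda'')$.

Fix $\delta<1/2$ and take $\varepsilon$ from Proposition 3.3. For large $d$, the event

$$E=\big\{\|\lambda W-\lambda''W''\|_F^2\le\delta d^2\big\}$$

has probability at least $1/2$.

The matrix $Y$ takes at most $e^{Cd^2}$ values. Sum over these values $y$, and bound $\mathbb P(Y=y\,|\,W)$ by one. In each resulting term, $W''$ is drawn from the second kernel at $y$, independently of $W$.

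The law of $W$ has density at most $(2\pi)^{-N/2}$ on $\mathbb R^N$, where $N=\binom d2$. The formula for the volume of a Euclidean ball then gives

$$\mathbb P(E)\le e^{Cd^2}\big(C\sqrt\delta/\lambda\big)^{N}.$$

For $\delta$ small enough this tends to zero, a contradiction. ∎
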